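# Mistakes and Abstentions under Bandit Feedback: Removing the Dependence on the Number of Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial online classification in which a prediction is only marked right or wrong, while an abstention sends the example to an expert and reveals the true label. Without abstentions, the worst-case regret under such feedback grows polynomially with the number of labels. Zhang and Chaudhuri asked whether their potential-based approach to mistakes and abstentions extends to bandit feedback.

We show that it does, and that a few abstentions eliminate the dependence on the number of labels. Given $N$ hypotheses and a bound $l$ on the mistakes of the best one, our randomized algorithm makes $l+O(\sqrt{l\log N}+\log N)$ mistakes and $O(\sqrt{l\log N}+\log N)$ abstentions in expectation, for any number of labels and rounds. This is the optimal rate even when every label is revealed. For infinite classes, bounds free of the number of rounds exist exactly when the sequential graph dimension is finite, and sublinear regret is possible exactly when the Littlestone dimension is finite. We also determine the worst-case trade-off up to constants for abstention budgets that are at least the dimension and polynomially below the square-root scale. The algorithm extends to unreliable experts and to examples with many correct labels.

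## 1 Introduction

A system that answers questions or assigns diagnostic codes chooses among a huge number of outputs. When it commits to one, it often learns only whether the output was accepted. It may instead say "Don't Know" ($\perp$) and hand the case to a person, whose answer it then sees. The first kind of feedback is cheap and weak, and the second is informative and expensive.

Neither kind is satisfactory alone. With right-or-wrong feedback only, the regret over $T$ rounds can be of order $\sqrt{|\mathcal Y|T}$, up to logarithms, where $\mathcal Y$ is the label set [ECK+24]. For infinite $\mathcal Y$, even the constant functions cannot be learned. With only $a$ requested labels, the regret is of order $T/\sqrt a$ [CLS05], which gives $T^{2/3}$ if a request costs as much as a mistake.

Zhang and Chaudhuri [ZC16b] gave a potential-based framework that trades mistakes for abstentions with two labels, when some hypothesis makes at most $l$ mistakes. Their first open question asks for a multiclass version with bandit feedback. We answer it, and find that the two kinds of feedback together are much stronger than either one.

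Our first contribution is an algorithm that turns any *admissible* potential into separate bounds on mistakes and abstentions. Neither bound involves the number of labels or of rounds. With a reliable expert, and counting every abstention as an error, the algorithm and a fixed-horizon variant have the following expected regret. They are tuned using $l$ or $T$.

| Hypothesis class | Regret |
|---|---|
| $N$ hypotheses | $O(\sqrt{l\ln N}+\ln N)$ |
| sequential graph dimension $g$ | $O(\sqrt{lg\ln(l+2)}+g\ln(l+2))$ |
| Littlestone dimension $d$ | $O(\sqrt{dT\ln T})$ |

For finite classes of deterministic hypotheses, a round takes time near-linear in $N$. The potentials for infinite classes require computing dimensions, and we do not claim that they are efficient.

Our second contribution is a set of lower bounds. They show that both dimensions in the table are necessary. They also show that, with a budget of order $a$ abstentions, the optimal worst-case regret is of order $gl/a$ whenever $g\le a\le g(l/g)^{1/2-c}$, for fixed $c\in(0,1/2)$. The same holds with $(d,T)$ in place of $(g,l)$. Right-or-wrong feedback thus improves the dependence on the number of requested labels from $1/\sqrt a$ to $1/a$, even for classes that it cannot learn alone.

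**Related Work.** The KWIK model [LLWS11] allows abstentions and no mistakes, and [SZB10] adds a mistake budget. The nonrealizable case is treated in [ZC16a, ZC16b]. Fast rates with a fixed abstention cost, including for many labels, appear in [NZ20], where the label is revealed on every round. For bandit classification without abstention, see [AL99, KST08, DH13]. The minimax regret for finite classes is $\tilde\Theta(\min\{N+\sqrt T,\sqrt{|\mathcal Y|T\log N}\})$ [ECK+24].

Several models mix the two kinds of feedback. The general $\sqrt T$ bounds for feedback graphs [ACDK15] scale with the independence number, which here is $|\mathcal Y|$. The guarantees of [HFC21] compare mistakes with a surrogate loss of linear predictors. Supervised data is used to warm-start stochastic bandits in [ZAD+19], and [JLB+25] learns from demonstrations given a known class of rewards. Our benchmark for unreliable experts resembles the smoothed benchmark of [KLSZ19], except that our reference distribution is unknown and adversarial.

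We borrow several ideas. The first is the observation that, with a single correct label, the difficulty lies in the size of importance weights rather than their variance [BCL18, ECK+24]. Truncating unlikely labels to obtain small-loss bounds comes from [AAGO06, ABL18], and the latter also learns the truncation level. Our denominators resemble implicit exploration [Neu15]. Pools of version spaces follow [AL99, BPS09, HMR+23].

## 2 Algorithm

### 2.1 Setting

The label set $\mathcal Y$ is finite or countably infinite. In round $t$, an adversary who knows the past chooses an example $x_t$, a set $Y_t\subseteq\mathcal Y$ of correct labels, and a distribution $\pi_t$ on $\mathcal Y$, called the *expert*. The algorithm sees only $x_t$, and does one of two things.

- It predicts $\hat y_t$ and learns whether $\hat y_t\in Y_t$. If not, it has made a *mistake*.
- It *abstains* and sees one label $z_t\sim\pi_t$.

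A hypothesis $h$ maps each $x$ to a distribution $h(\cdot\mid x)$ on $\mathcal Y$. If $h$ is deterministic we write $h(x)$ for its label. Fix a known parameter $C\ge1$. For a nonnegative vector $\xi$ on $\mathcal Y$ of total mass at most 1, define

$$\ell_t(\xi)=1-\sum_{y\in Y_t}\min\{\xi(y),\,C\pi_t(y)\}.$$

Write $\ell_t(h)=\ell_t(h(\cdot\mid x_t))$ and $L_T(h)=\sum_{t\le T}\ell_t(h)$. A hypothesis thus gets credit for a correct label to the extent that the expert might also give that label.

The main case is **multiclass classification**: hypotheses are deterministic, $Y_t=\{y_t\}$, the expert returns $y_t$, and $C=1$. Then $L_T(h)$ is the number of mistakes of $h$. With two labels this is the protocol of [ZC16b].

The loss $\ell_t$ is also the ordinary error in two other cases:

- There is one correct label, and the expert returns it with probability at least $1/C$.
- There are at most $C$ correct labels, and the expert returns a uniformly random one.

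**Assumption 1 ($l$-Mistake).** *Some $h\in\mathcal H$, fixed in advance but unknown to the algorithm, has $L_T(h)\le l$ for all $T$.*

Let $M_T$ and $A_T$ count the mistakes and abstentions in the first $T$ rounds. An algorithm has a *$(k,a)$-SZB bound* if $\mathbb E M_T\le k$ and $\mathbb E A_T\le a$ for all $T$. Its *regret* is $R_T(h)=M_T+A_T-L_T(h)$, which charges an abstention as much as a mistake.

### 2.2 Algorithmic Framework

The algorithm keeps a finite pool of *voters* with positive weights $w_i$. The *potential* $\Phi_t$ is their total weight at the start of round $t$, with $\Phi_1=1$. On $x_t$, voter $i$ casts a nonnegative vector $\xi_i$ of mass at most 1. It is *silent* if $\xi_i=0$.

Given a threshold $\theta>0$, the *discounted vote* $s(y)$ is the least nonnegative number such that

$$\sum_i\frac{w_i}{\Phi_t}\,\rho_i(y)\le1,\qquad\text{where }\ \rho_i(y)=\frac{\xi_i(y)}{s(y)+\theta\,\xi_i(y)}.\tag{1}$$

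Here $\rho_i(y)=0$ if $\xi_i(y)=0$. The sum is continuous and nonincreasing in $s(y)$. It is at most 1 when $s(y)$ equals the plain vote $q(y)=\sum_i w_i\xi_i(y)/\Phi_t$. Hence $s(y)\le q(y)$, and (1) is an equality whenever $s(y)>0$. Put $\sigma=\sum_y s(y)\le1$ and $p=s/\sigma$. If $\sigma=0$, let $p$ be any distribution.

For deterministic voters, $s(y)=\max\{q(y)-\theta,0\}$. So $\sigma$ is small when much of the weight is silent or scattered over many labels. Only then does the algorithm consider abstaining.

**Algorithm 1: Discounted Weighted Vote**

*Input:* a pool, $\lambda\ge1$, and $0<\eta\le 1/(4K)$, where $K=8Ce^{\lambda}$.

*Initialization:* $\gamma=2C\eta/\lambda$, $\ b=(1-\gamma)\eta$, $\ \theta=1/(2K)$.

For $t=1,2,\dots$:

1. Receive $x_t$. Compute $s,\rho_i,\sigma,p$, and set $\kappa=\eta(1-K\theta)$.
2. If $\sigma\ge1-K\theta$, the round is **confident**. Predict $\hat y_t\sim p$. On a mistake, multiply each $w_i$ by $1-\kappa\rho_i(\hat y_t)$.
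3. Otherwise the round is **unsure**.
   - With probability $\gamma$, abstain and multiply each $w_i$ by $1+e^\lambda\theta\rho_i(z_t)$.
   - With probability $1-\gamma$, predict $\hat y_t\sim p$. If it is correct, multiply each $w_i$ by $1+\kappa\rho_i(\hat y_t)$.
   - In either case, also multiply each $w_i$ by $e^{-b}$.
4. Update the threshold:
$$\theta\leftarrow\theta-\eta K(\theta-\eta)\,I(\text{mistake})+\tfrac12\eta K\theta\; I\!\left(\text{unsure and }\theta\le\tfrac1{4K}\right).$$
5. If the round was unsure or a mistake, call it **nontrivial**, and add the new voters prescribed by the potential (Section 2.3).

By induction $\eta\le\theta\le1/(2K)$. Since $\rho_i\le1/\theta$ and $\kappa<\theta$, the weights stay positive.

On an unsure round, a voter for a popular label gains weight when that label is predicted and accepted. A voter for a rare label gains weight when the expert names it. Lemma 1 shows that these two sources together give every voter its due, so rare labels never need to be explored. The threshold rises on unsure rounds and falls on mistakes, which ties the number of unsure rounds to the number of mistakes. The parameter $\lambda$ sets how strongly the algorithm reacts to the expert. We take $\lambda=1$ except in Corollary 3.

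The **fixed-horizon variant** keeps $\theta=\kappa=\eta$ throughout and treats every round as unsure. It is otherwise identical.

### 2.3 Admissible Potential Functions

A potential is specified by an initial pool and a rule for adding voters.

**Definition 1.** *A potential is* $D$-admissible *for $\mathcal H$ if, when the algorithm is run with it, the following hold.*

1. *Lower Bound. For every $h\in\mathcal H$ and every adversary, there is a positive supermartingale $(S_t)_{t\ge0}$ with $S_0=1$ and*
$$\ln\Phi_{t+1}\ge-\eta L_t(h)-D-\lambda\ln S_t\quad\text{for all }t\ge0.$$
2. *Slow Growth. The voters added after a nontrivial round $t$ have total weight at most $\eta^2\Phi_t$.*

**Example 1: Finite Classes.** The voters are the $N$ hypotheses, each with initial weight $1/N$. No voters are added.

The next two examples concern deterministic hypotheses. For $V\subseteq\mathcal H$, let $V[x,y]=\{h\in V:h(x)=y\}$.

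The *Littlestone dimension* $\operatorname{Ldim}(V)$ [Lit88, DSBS15] is the largest depth of a complete binary tree of the following kind. Each internal node carries an example, its two outgoing edges carry distinct labels, and every root-to-leaf path agrees with some $h\in V$. The *sequential graph dimension* $\operatorname{SGdim}(V)$ [HMR+23] is the Littlestone dimension of the binary class $\{(x,y)\mapsto I(h(x)=y):h\in V\}$. The empty class has dimension $-1$.

Joining two trees under a new root gives two facts about a nonempty $V$ of finite dimension.

- **(F1)** For either dimension and any $x$, at most one label $y$ has $\dim V[x,y]=\dim V$.
- **(F2)** If $\operatorname{SGdim}(V[x,y])=\operatorname{SGdim}(V)$, then $\operatorname{SGdim}(V\setminus V[x,y])<\operatorname{SGdim}(V)$.

In both examples the voters are nonempty subsets of $\mathcal H$, starting with $\mathcal H$ itself. A voter casts the label in (F1) if there is one, and is silent otherwise. After a nontrivial round, each voter remains in the pool and may add one *child*. The child's weight is $\eta^2$ times the weight its parent had at the start of that round. Empty children are omitted.

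**Example 2: Graph Potential.** Votes are determined by $\operatorname{SGdim}$. A voter $V$ that cast $y$ adds the child $V\setminus V[x_t,y]$. A silent voter adds $V[x_t,z_t]$ if the algorithm abstained.

**Example 3: Littlestone Potential.** Votes are determined by $\operatorname{Ldim}$. If the algorithm abstained, every voter $V$ adds $V[x_t,z_t]$.

**Proposition 1.** *Under Algorithm 1, Example 1 is $(\ln N)$-admissible, and Example 2 is $3g\ln(1/\eta)$-admissible if $\operatorname{SGdim}(\mathcal H)\le g$. Under the fixed-horizon variant, Example 3 is $3d\ln(1/\eta)$-admissible if $\operatorname{Ldim}(\mathcal H)\le d$.*

### 2.4 Performance Guarantees

The following is our main result. All proofs are in the appendix.

**Theorem 1.** *Run Algorithm 1 with a $D$-admissible potential. For every $h\in\mathcal H$ and every adversary, there is a random variable $B$ such that, for all $T$ simultaneously,*

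$$M_T\le(1+2K\eta)\,L_T(h)+\frac{2B}{\eta},\qquad A_T\le\frac{33C}{\lambda}\big(\eta L_T(h)+B\big).$$

*Moreover $\mathbb E B\le D+6\lambda$. For every $\delta\in(0,1)$, we have $B\le D+1+2\lambda\ln(3/\delta)$ with probability at least $1-\delta$.*

**Theorem 2.** *Run the fixed-horizon variant with a $D$-admissible potential. For every $h\in\mathcal H$, every adversary and every $T$,*

$$\mathbb E M_T\le\mathbb E L_T(h)+K\eta T+\frac D\eta,\qquad \mathbb E A_T=\frac{2C\eta T}{\lambda}.$$

**Finite Classes.** Example 1 gives the following trade-off.

**Corollary 1.** *Let $|\mathcal H|=N\ge2$ and suppose Assumption 1 holds. For every $r\ge\sqrt{Cl\ln N}+C\ln N$, Algorithm 1 can be tuned to have the SZB bound*

$$\Big(\,l+O(r),\ \ O\Big(\frac{Cl\ln N}{r}+C\ln N\Big)\Big).$$

*This remains true if the hypothesis in Assumption 1 is chosen in hindsight.*

For multiclass classification and the smallest $r$, mistakes and abstentions together number $l+O(\sqrt{l\ln N}+\ln N)$. This order cannot be improved even with full information. For all binary functions on $d$ points, so that $N=2^d$, the optimal expected number of errors under full information is $l+\Theta(\sqrt{ld}+d)$ [FHMM23].

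**Infinite Classes.** Here hypotheses are deterministic and $g,d\ge1$.

**Corollary 2.**

1. *Suppose $\operatorname{SGdim}(\mathcal H)\le g$ and Assumption 1 holds. Put $G=g\ln(C(l+2))$ and $r=\sqrt{ClG}+CG$. Algorithm 1 can be tuned to have an $(l+O(r),O(r))$-SZB bound, with $\mathbb E R_T(h)=O(r)$ for the hypothesis $h$ of Assumption 1.*
2. *Suppose $\operatorname{Ldim}(\mathcal H)\le d$ and $T\ge2$ is known. The fixed-horizon variant can be tuned so that $\mathbb E R_T(h)=O(\sqrt{CdT\ln T})$ for every $h\in\mathcal H$.*

With fewer abstentions, a larger $\lambda$ removes the logarithms.

**Corollary 3.** *Consider multiclass classification and fix $c\in(0,1/2)$. Let $(\Delta,n)=(g,l)$ in the first setting of Corollary 2, and $(\Delta,n)=(d,T)$ in the second. If*

$$\Delta\le a\le\Delta\,(n/\Delta)^{1/2-c},$$

*then the corresponding algorithm can be tuned to make $O(a)$ expected abstentions, with expected regret $O(\Delta n/a)$. The constants depend only on $c$.*

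## 3 Lower Bounds

**Theorem 3.** *Let $d,n\ge1$ be integers and $a\ge Cd$. Suppose a deterministic class $\mathcal H$ realizes every labeling in $Z_1\times\dots\times Z_d$ on some $d$ examples, where each $|Z_i|=16dn^2$. Restrict to sequences with one correct label per round, which the expert returns with probability at least $1/C$. Among these, consider either*

*(i) the sequences of length $n$, or*

*(ii) the finite sequences satisfying Assumption 1 with $l=n$.*

*Suppose an algorithm makes at most $a$ expected abstentions on every sequence considered. Then for one of them, of length $T$ say, and some $h\in\mathcal H$,*

$$\mathbb E R_T(h)\ge\frac{Cdn}{4a}-1.$$

*In case (ii) we can take $L_T(h)=l$. Hence a $(k,a)$-SZB bound requires $k+a-l\ge Cdl/(4a)-1$.*

The theorem has three consequences.

- The class of all maps from $d$ points to an infinite label set has both dimensions equal to $d$. So Corollary 3 is optimal up to constants in the worst case.
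- The finite class $Z_1\times\dots\times Z_d$, with $n=l$, has $\ln N=d\ln(16dl^2)$. On it, the trade-off of Corollary 1 is tight up to a logarithmic factor, for every $C$ and every permitted $r\le l$.
- Taking $d=1$, the theorem applies to *every* class with $\sup_x|\{h(x):h\in\mathcal H\}|=\infty$. For such a class, regret is linear without abstentions, and regret $\tilde O(\sqrt T)$ requires $\tilde\Omega(\sqrt T)$ of them.

**Theorem 4.** *In multiclass classification, suppose $\operatorname{SGdim}(\mathcal H)\ge T\ge4$. Then every algorithm has $\mathbb E[M_T+A_T]\ge\sqrt T/4$ on some realizable sequence.*

**Corollary 4.** *In multiclass classification:*

1. *For each $l\ge0$, a finite SZB bound under Assumption 1 is achievable if and only if $\operatorname{SGdim}(\mathcal H)<\infty$.*
2. *Worst-case expected regret $o(T)$ is achievable if and only if $\operatorname{Ldim}(\mathcal H)<\infty$.*

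The two conditions differ, since some classes have Littlestone dimension 1 and infinite sequential graph dimension [HMR+23].

## 4 Conclusions and Future Work

A learner that is told only whether it was right can match the full-information rate for finite classes, with any number of labels, by consulting an expert about $\sqrt{l\log N}+\log N$ times. The same potential argument identifies the infinite classes that are learnable in this way. Three questions remain.

1. What is the exact trade-off for $a$ close to $\sqrt{dT}$, where our bounds differ by a logarithmic factor?
2. For i.i.d. examples, can the same guarantees be obtained efficiently from an empirical risk minimization oracle?
3. What can be achieved against an unreliable expert when $C$ is unknown?

## A Proofs of the Upper Bounds

Write $\alpha=1/\lambda\le1$. Let $\mathbb E_t$ denote expectation given the past and $(x_t,Y_t,\pi_t)$. The constraints on the parameters imply $K>20$, $\gamma<1/40$ and $\eta\le e^{-\lambda}$.

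### A.1 One Round

**Lemma 1.** *Let $f$ be the factor by which round $t$ multiplies the weight of a voter that cast $\xi$. Under Algorithm 1 or its variant,*

$$\mathbb E_t[f^{-\alpha}]\le\exp(\alpha\eta\,\ell_t(\xi)).$$

*Proof.* We omit the voter's index.

*Confident round.* A mistake on $y$ has $s(y)>0$, and then

$$\frac1f=1+\frac{\kappa\,\xi(y)}{s(y)+(\theta-\kappa)\xi(y)}\le1+\frac{\kappa\,\xi(y)}{s(y)}.$$

Otherwise $f=1$. Since $p=s/\sigma$ and $\kappa/\sigma\le\eta$,

$$\mathbb E_t[1/f]\le1+\eta\sum_{y\notin Y_t}\xi(y)\le1+\eta\,\ell_t(\xi).$$

Jensen's inequality for $x\mapsto x^\alpha$ finishes this case.

*Unsure round.* In both versions of the algorithm, $\kappa\le\theta$ and $\kappa p(y)\ge\eta s(y)$ for all $y$. Write $f=e^{-b}F$, so that $F\ge1$. We bound $\mathbb E_t[1-F^{-\alpha}]$ from below. Fix $y\in Y_t$ and put $v=\theta\rho(y)\in[0,1]$. Note that $s(y)\rho(y)=\xi(y)(1-v)$.

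The algorithm predicts $y$ with probability $(1-\gamma)p(y)$, and then $F=1+\kappa\rho(y)$. The inequality $(1-x)^\alpha\le1-\alpha x$ gives

$$1-F^{-\alpha}\ge\frac{\alpha\kappa\rho(y)}{1+\kappa\rho(y)}\ge\frac{\alpha\kappa\rho(y)}{1+v}.$$

This outcome therefore contributes at least

$$\alpha b\cdot\xi(y)\cdot\frac{1-v}{1+v}.\tag{2}$$

The algorithm abstains and sees $y$ with probability $\gamma\pi_t(y)$. Then $F=1+e^\lambda v\ge e^{\lambda v}$ by convexity, so $1-F^{-\alpha}\ge1-e^{-v}\ge v/(1+v)$. Since $\gamma=2\alpha C\eta$, this outcome contributes at least

$$\alpha b\cdot C\pi_t(y)\cdot\frac{2v}{1+v}.\tag{3}$$

The fractions in (2) and (3) sum to 1. So the two contributions total at least $\alpha b\min\{\xi(y),C\pi_t(y)\}$. Summing over $y\in Y_t$ gives

$$\mathbb E_t[f^{-\alpha}]\le e^{\alpha b}\big(1-\alpha b(1-\ell_t(\xi))\big)\le e^{\alpha b\,\ell_t(\xi)}\le e^{\alpha\eta\,\ell_t(\xi)}.\qquad\blacksquare$$

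Let $m_t$ and $u_t$ indicate that round $t$ is a mistake and is unsure, respectively. Let $\theta_t,\kappa_t$ be the values used in round $t$, and define

$$X_t=(\kappa_t-\eta^2)\,m_t+\tfrac12\eta K\theta_t\,u_t.$$

**Lemma 2.** *Under Algorithm 1 with Slow Growth, $\mathbb E_t[\Phi_{t+1}e^{X_t}]\le\Phi_t$.*

*Proof.* A correct prediction on a confident round leaves the potential unchanged and has $X_t=0$. For a mistake on a confident round, (1) is an equality at $\hat y_t$. Hence $\Phi_{t+1}/\Phi_t\le1-\kappa+\eta^2\le e^{-X_t}$.

On an unsure round, (1), Slow Growth and $e^{-b}+\eta^2\le e^{-b+2\eta^2}$ give

$$\frac{\Phi_{t+1}}{\Phi_t}\le e^{-b+2\eta^2}\times\begin{cases}1+\kappa&\text{after a correct prediction,}\\ 1&\text{after a mistake,}\\ 1+e^\lambda\theta&\text{after an abstention.}\end{cases}\tag{4}$$

Since $\kappa\le\eta$, we have $e^{\kappa-\eta^2}\le1+\kappa$. Therefore

$$\mathbb E_t\Big[\frac{\Phi_{t+1}}{\Phi_t}e^{(\kappa-\eta^2)m_t}\Big]\le e^{-b+2\eta^2}\big(1+(1-\gamma)\kappa+\gamma e^\lambda\theta\big)\le\exp\big(2\eta^2-(1-\gamma)\eta K\theta+\gamma e^\lambda\theta\big).$$

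Now $2\eta^2\le\eta K\theta/10$, $\ \gamma e^\lambda\theta\le\eta K\theta/4$ and $\gamma<1/40$. So the exponent is at most $-\eta K\theta/2$. $\blacksquare$

### A.2 Proof of Proposition 1

Slow Growth is immediate in all three examples. For Example 1, let $w_t$ be the weight of $h$ at the start of round $t$, and put

$$S_t=\left(\frac{e^{-\eta L_t(h)}}{Nw_{t+1}}\right)^{\alpha}.$$

This is a supermartingale by Lemma 1, and $\Phi_{t+1}\ge w_{t+1}$ gives the Lower Bound.

For Examples 2 and 3 we follow one voter $V$ containing $h$. We start at $\mathcal H$ and sometimes switch to a child. Let $w_{t+1}$ be the weight of the followed voter after round $t$, and let $j_t$ be the number of switches so far. Define

$$S_t=\left(\frac{\eta^{3j_t}\,e^{-\eta L_t(h)}}{w_{t+1}}\right)^{\alpha}.$$

Write $\ell=\ell_t(h)$. A switch in round $t$ gives $w_{t+1}=\eta^2w_t$. Since $\eta\le e^{-\lambda}$, it then gives

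$$S_t/S_{t-1}=\eta^\alpha e^{-\alpha\eta\ell}\le\tfrac12e^{-\alpha\eta\ell}.$$

We now specify the switches and check that $\mathbb E_t[S_t/S_{t-1}]\le1$.

*Case 1: $V$ casts $h(x_t)$.* Do not switch. Lemma 1 applies.

*Case 2: in Example 2, $V$ casts some $y\ne h(x_t)$.* If the round is nontrivial, switch to $V\setminus V[x_t,y]$. It contains $h$ and has smaller dimension by (F2). Otherwise the weight is unchanged. Either way $S_t\le S_{t-1}$.

*Case 3: $V$ is silent, or in Example 3 it casts some $y\ne h(x_t)$.* Then $V[x_t,h(x_t)]$ contains $h$ and has smaller dimension than $V$. A confident round can occur only in Example 2, and it leaves a silent voter's weight unchanged.

On an unsure round, switch exactly when the algorithm abstains and sees $h(x_t)$. This has probability $\gamma\pi$, where $\pi=\pi_t(h(x_t))$. Otherwise the weight is multiplied by at least $e^{-\eta}$. Hence

$$\mathbb E_t[S_t/S_{t-1}]\le e^{-\alpha\eta\ell}\Big((1-\gamma\pi)e^{\alpha\eta}+\frac{\gamma\pi}2\Big)\le e^{\alpha\eta(1-\ell)}(1-\alpha\eta C\pi)\le1,$$

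where the last step uses $1-\ell\le C\pi$.

Every switch lowers the dimension of a nonempty class. So $j_t$ is at most $g$ in Example 2 and at most $d$ in Example 3. Together with $\Phi_{t+1}\ge w_{t+1}$, this gives the Lower Bound. $\blacksquare$

### A.3 Proof of Theorem 1

Let $U_T=\sum_{t\le T}u_t$. The three processes

$$S_T,\qquad \Phi_{T+1}\exp\Big(\sum_{t\le T}X_t\Big),\qquad \exp(A_T-2\gamma U_T)$$

are nonnegative supermartingales starting at 1. For the second this is Lemma 2. For the third it follows from $1+\gamma(e-1)\le e^{2\gamma}$.

Let $\Gamma\ge0$ be the logarithm of the supremum of all three over all times. Ville's maximal inequality gives $\Pr(\Gamma>x)\le3e^{-x}$, and so $\mathbb E\Gamma\le1+\ln3$. Thus $B=D+1+2\lambda\Gamma$ has the stated mean and tail. By the Lower Bound,

$$\sum_{t\le T}X_t\le\Gamma-\ln\Phi_{T+1}\le\eta L_T(h)+B-1.\tag{5}$$

Call an unsure round *low* if $\theta_t\le1/(4K)$, and *high* otherwise. Let $U^{\rm low}$ and $U^{\rm high}$ count them up to time $T$. We have

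$$\kappa_t-\eta^2=\eta\big(1-(K+1)\eta\big)-\eta K(\theta_t-\eta).$$

The threshold update therefore yields the identity

$$X_t=\eta\big(1-(K+1)\eta\big)m_t+(\theta_{t+1}-\theta_t)+\tfrac12\eta K\theta_t\,I(t\text{ is high}).$$

Sum this over $t\le T$. The middle terms telescope to more than $-1$, and the last term is at least $\eta/8$ on each high round. By (5),

$$\big(1-(K+1)\eta\big)M_T+\tfrac18U^{\rm high}\le L_T(h)+B/\eta.\tag{6}$$

Since $(K+1)\eta\le1.05K\eta$ and $K\eta\le1/4$, we have $(1-(K+1)\eta)^{-1}\le1+2K\eta\le2$. This proves the mistake bound.

To count the low rounds, put $x=\eta K\le1/4$. Then $1-x\ge(1+x/2)^{-3}$, and so

$$\frac{\theta_{t+1}}{\theta_t}\ge(1-x)^{m_t}(1+x/2)^{I(t\text{ is low})}\ge(1+x/2)^{I(t\text{ is low})-3m_t}.$$

The threshold starts at its largest possible value, so $\theta_{T+1}\le\theta_1$. Hence $U^{\rm low}\le3M_T$. With (6),

$$U_T\le3M_T+U^{\rm high}\le8\big(L_T(h)+B/\eta\big).$$

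Finally,

$$A_T\le2\gamma U_T+\Gamma\le\frac{32C}{\lambda}\big(\eta L_T(h)+B\big)+\frac{B}{2\lambda},$$

which proves the abstention bound. $\blacksquare$

### A.4 Proof of Theorem 2

Each round is an abstention with probability $\gamma$, which gives $\mathbb E A_T$. Inequality (4) holds with $\kappa=\theta=\eta$, and a correct prediction has probability $1-\gamma-\mathbb E_tm_t$. Thus

$$\mathbb E_t\ln\frac{\Phi_{t+1}}{\Phi_t}\le-b+2\eta^2+\eta(1-\gamma-\mathbb E_tm_t)+\gamma e^\lambda\eta\le-\eta\,\mathbb E_tm_t+K\eta^2.$$

On the other hand, $\mathbb E\ln S_T\le0$, so the Lower Bound gives $\mathbb E\ln\Phi_{T+1}\ge-\eta\,\mathbb EL_T(h)-D$. Summing the first inequality and comparing proves the theorem. $\blacksquare$

### A.5 Proofs of Corollaries 1–3

For $\lambda=1$ we have $K<22C$, so every $\eta\le1/(88C)$ is allowed.

*Corollary 1.* Apply Theorem 1 with $\lambda=1$, $D=\ln N$ and $\eta=\ln N/(88r)$. Then $2K\eta l\le Cl\ln N/(2r)\le r/2$ and $\mathbb EB/\eta=O(r)$. The abstention bound follows by substitution. For a hypothesis chosen in hindsight, use the maximum of $B$ over $\mathcal H$. By the tail bound and a union bound, its mean is still $O(\ln N)$.

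*Corollary 2.* For part 1, take $\lambda=1$ and $\eta=G/(88r)$. Then $\ln(1/\eta)=O(\ln(C(l+2)))$, so $D=O(G)$. The previous calculation applies with $G$ in place of $\ln N$.

For part 2, take $\lambda=1$ and $\eta=\sqrt{d\ln T/(CT)}$. If this exceeds $1/(88C)$, the claim follows from $R_T(h)\le T$ for any allowed tuning. Otherwise $C\le T$, so $D=O(d\ln T)$, and Theorem 2 gives the claim.

*Corollary 3.* Put $\omega=n/\Delta\ge1$, and note that $\Delta\le a\le\Delta n/a$. If $\omega$ is below a constant depending on $c$, take $\lambda=1$ and $\eta=1/88$. All bounds are then $O(\Delta)$.

Otherwise take $\lambda=c\ln\omega\ge1$ and $\eta=\lambda a/n$. Then $K=8\omega^c$ and $4K\eta\le32\lambda/\sqrt\omega\le1$, so these parameters are allowed. Since $\lambda\le\omega^c$ and $a^2\le\Delta n\,\omega^{-2c}$,

$$K\eta n=8\omega^c\lambda a\le8\Delta n/a.$$

Also $1/\eta\le\omega$, so $D\le3\Delta\lambda/c$. It follows that

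$$\frac{D+6\lambda}{\eta}=O(\Delta n/a),\qquad\frac{\eta n+D+6\lambda}{\lambda}=O(a).$$

Substitute these estimates into Theorem 1 or Theorem 2. $\blacksquare$

## B Proofs of the Lower Bounds

### B.1 Proof of Theorem 3

Let $x^1,\dots,x^d$ be the examples, and put $W=8dn^2$ and $\varepsilon=Cd/(2a)\le1/2$. Split each $Z_i$ into sets $P_i$ and $J_i$ of size $W$. Draw each $y^i$ uniformly from $P_i$, independently, and choose $h\in\mathcal H$ with $h(x^i)=y^i$ for all $i$.

In each round, present $x^i$ for a uniformly random $i$. With probability $\varepsilon$ the round is *clean*, and the correct label is $y^i$. Otherwise the correct label is uniform in $J_i$. The expert returns the correct label with probability $1/C$, and otherwise a fixed element of $J_i$. Thus $\ell_t(h)$ is 0 on clean rounds and 1 on the others.

Stop at time $\tau=n$ in case (i). In case (ii), let $\tau$ be the $n$-th round that is not clean. In both cases $n\le\mathbb E\tau\le2n$ and $\mathbb E\tau^2\le6n^2$. Given any history, the expected number of remaining rounds is at most $\mathbb E\tau$.

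The regret equals the number of clean rounds minus the number of correct predictions. By Wald's identity the former has mean $\varepsilon\,\mathbb E\tau$. Say that $i$ is *disclosed* once the expert has returned $y^i$ on $x^i$. There are three kinds of correct prediction.

1. *The round is not clean.* The label is a fresh uniform draw from $W$ values, so the expected number of these is at most $\mathbb E\tau/W$.

2. *The round is clean and its index is already disclosed.* The decision to abstain is independent of whether the current round is clean. So each abstention causes a disclosure with probability at most $\varepsilon/C$, and the expected number of disclosed indices is at most $\varepsilon a/C=d/2$. After its disclosure, an index has at most $(\varepsilon/d)\,\mathbb E\tau$ further clean rounds in expectation. The total is at most $\varepsilon\,\mathbb E\tau/2$.

3. *The round is clean and its index $i$ is not disclosed.* Condition on all randomness except $y^i$, including the coins of the algorithm and the expert. This fixes $\tau$. Consider the run in which every prediction from $P_i$ on $x^i$ is marked wrong, stopped when $i$ would be disclosed. It does not depend on $y^i$, and the real run agrees with it until $y^i$ is predicted on $x^i$ or disclosed. Hence at most $\tau$ values of $y^i$ lead to a correct prediction of this kind. By a union bound over $i$, the probability given $\tau$ that any such prediction occurs is at most $d\tau/W$. Their expected number is therefore at most $d\,\mathbb E\tau^2/W$.

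The first and third kinds contribute at most $(2n+6dn^2)/W\le1$. Therefore

$$\mathbb E R_\tau(h)\ge\frac{\varepsilon\,\mathbb E\tau}{2}-1\ge\frac{Cdn}{4a}-1.$$

The sequence and $h$ were drawn independently of the algorithm's actions, so some fixed choice of them attains this bound. In case (ii), $L_\tau(h)=n$ by construction. $\blacksquare$

### B.2 Proof of Theorem 4

Take a tree of depth $T$ witnessing $\operatorname{SGdim}(\mathcal H)\ge T$. Each node carries a pair $(x,y)$, and its two branches assert $h(x)=y$ and $h(x)\ne y$. Walk down the tree, taking the second branch independently with probability $\varepsilon=1/\sqrt T\le1/2$. Choose $h$ consistent with the path, and present the examples along the path with the labels given by $h$.

Call a round a *deviation* if the algorithm does anything other than predict the label of the current node. Call it a *hit* if it is a deviation and the path takes the second branch. Let $\tau$ be the first hit, or $T$ if there is none.

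Before the first hit, all feedback is determined by the algorithm's actions and the branches taken so far. So in each round up to and including $\tau$, the action is independent of the current branch. Let $\mu$ be the expected number of deviations in these rounds. The probability that a hit occurs is then $\varepsilon\mu$.

A deviation on the first branch is a mistake or an abstention. A non-deviation on the second branch is a mistake. Hence

$$\mathbb E[M_T+A_T]\ge(1-\varepsilon)\mu+\varepsilon(\mathbb E\tau-\mu)\ge\max\{\mu/2,\ \varepsilon\,\mathbb E\tau\}.$$

If $\varepsilon\mu\ge1/2$, then $\mu/2\ge\sqrt T/4$. Otherwise $\tau=T$ with probability at least $1/2$, and $\varepsilon\,\mathbb E\tau\ge\sqrt T/2$. Averaging over paths gives a fixed realizable sequence. $\blacksquare$

### B.3 Proof of Corollary 4

Both sufficiency claims follow from Corollary 2. Necessity in part 1 is Theorem 4 with $T\to\infty$. For part 2, suppose $\operatorname{Ldim}(\mathcal H)=\infty$, and follow a uniformly random path in a Littlestone tree of depth $T$. The sequence is realizable, and each round is a mistake or an abstention with probability at least $1/2$. So the expected regret is at least $T/2$ on some path. $\blacksquare$
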